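\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\by}[2]{\overset{\text{(#1)}}{#2}}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Nearly Tight Adaptivity Bounds for Concave Maximization\\
with Approximately Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chekuri and Quanrud gave a $(1-1/e-\eps)$-approximation with polylogarithmic
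adaptivity for the multilinear relaxation under packing constraints. They asked
whether nondecreasing concave functions can be maximized near optimally in
parallel from values and gradients. Their analysis needs the gradient to
decrease as the solution grows. We study nonnegative, nondecreasing,
continuously differentiable concave functions on $[0,1]^n$ that have this
property up to a known factor $\kappa\ge1$: that is, $F'(y)\le\kappa F'(x)$
whenever $x\le y$.

For $\eps\le 1/100$ and $\kappa/\eps\le n^{1/20}$, we show that the number of
adaptive rounds needed for a $(1-\eps)$-approximation under packing constraints is
\[
  \left(\frac1\eps+\frac{(\kappa-1)^2}{\kappa\,\eps^2}\right)\log n,
\]
up to factors polynomial in $\log(1/\eps)$ and $\log\log n$. For $\kappa\ge2$ it
is $\Theta(\kappa\log n/\eps^2)$. The lower bounds use one cardinality
constraint, and they apply to randomized algorithms with $2^{n^{1/10}}$ queries
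per round. The upper bound is deterministic, uses $O(1/\eps)$ gradients per
round, and does not depend on the number of constraints or on a smoothness
parameter. Only oracle rounds are counted; between rounds the algorithm solves
explicit convex programs.
\end{abstract}

\section{Introduction}

A differentiable function $F:[0,1]^n\to\R$ has \emph{diminishing returns} if its
gradient satisfies
\[
  F'(y)\le F'(x)\quad\text{for all }x\le y,
\]
where vectors are compared coordinatewise. The multilinear extension of a
submodular function is the best known example. Many concave objectives have the
property too. Examples are sums $\sum_e\varphi_e(\ip{a_e}{x})$ with $a_e\ge0$ and
$\varphi_e$ concave and nondecreasing, which arise in coverage and resource
allocation, and the design objective $\log\det(I+\sum_jx_jM_j)$ with
$M_j\succeq0$.

Balkanski and Singer \cite{bs} proposed measuring the parallelism of an oracle
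algorithm by its \emph{adaptivity}. The algorithm submits queries in rounds, each
round may depend on the answers from earlier rounds, and one counts the rounds.
Chekuri and Quanrud \cite{cq} obtained a $(1-1/e-\eps)$-approximation for the
monotone multilinear relaxation with $m$ packing constraints in
$O(\log^2m\log n/\eps^4)$ rounds. Ene, Nguyen and Vladu \cite{env} reduced this
to $O(\log(n/\eps)\log m/\eps^2)$ for all monotone functions with diminishing
returns.

A concave function can be maximized almost exactly by a sequential algorithm, so
the ratio $1-1/e$ has no special standing for it. In a remark following their
main theorem, Chekuri and Quanrud raise the question of whether a nondecreasing
concave function, given by a value and gradient oracle, can be maximized near
optimally in parallel. For general concave functions, polynomial lower bounds go
back to Nemirovski \cite{nem}, a contrast also noted in \cite{env}. But
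Nemirovski's functions do not have diminishing returns, which the analyses in
\cite{cq,env} rely on. This leaves two questions. On the concave functions that
these analyses cover, how far can the ratio and the number of rounds be improved?
And how does the answer change as diminishing returns is relaxed?

\paragraph{Our Contribution:}
We answer both questions for the problem
\begin{equation}
  \text{maximize }F(x)\text{ over }x\in P=\{x\in[0,1]^n: Ax\le\ones\},
  \tag{\textsf{Pack-Concave}}\label{eq:problem}
\end{equation}
where $A\in[0,1]^{m\times n}$ is given explicitly, as in \cite{cq}. A cardinality
constraint $\ip{\ones}{x}\le k$ is the simplest case. The objective belongs to
the following class.

\begin{definition}
For $\kappa\ge1$, let $\C_\kappa$ consist of the nonnegative, nondecreasing,
continuously differentiable concave functions on $[0,1]^n$ such that
$F'(y)\le\kappa F'(x)$ for all $x\le y$.
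\end{definition}

Thus $\kappa=1$ is diminishing returns, and $1/\kappa$ is the weak
DR-submodularity parameter of \cite{hsk}. A query is a point of $[0,1]^n$,
feasible or not, and its answer is the value and the gradient at that point. Our
first result gives the lower bounds.

\begin{theorem}\label{thm:lower}
Let $n$ exceed an absolute constant, and let $0<\eps\le1/100$ and $\kappa\ge1$
satisfy $\kappa/\eps\le n^{1/20}$. Consider a randomized algorithm with at most
$2^{n^{1/10}}$ queries per round. Suppose that for every $F\in\C_\kappa$ and
every cardinality constraint it returns a feasible $(1-\eps)$-approximation with
probability at least $1/2$.
\begin{itemize}
\item It needs
  $\displaystyle\Omega\Big(\frac{\log n}{\eps\log(\eps^{-1}\log n)}\Big)$
  rounds, even if $\kappa=1$.
\item If $1-1/\kappa\ge40\eps$, it needs
  $\displaystyle\Omega\Big(\frac{(\kappa-1)^2\log n}{\kappa\,\eps^2}\Big)$
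  rounds.
\end{itemize}
\end{theorem}

Our second result nearly matches them, for any number of constraints.

\begin{theorem}\label{thm:upper}
Given $\kappa\ge1$, $\eps\in(0,1/2)$ and a gradient oracle for $F\in\C_\kappa$,
there is a deterministic algorithm for \eqref{eq:problem} with these guarantees.
\begin{itemize}
\item It returns $x\in P$ with $F(x)\ge(1-\eps)\max_PF$.
\item Its adaptivity is
  $\displaystyle O\Big(\Big(\frac{\log^2(1/\eps)}{\eps}
  +\frac{(\kappa-1)^2}{\kappa\,\eps^2}\Big)\log\frac n\eps\Big)$.
\item Each round queries $O(1/\eps)$ points, all of them in $P$.
\end{itemize}
\end{theorem}

For concave functions with diminishing returns, the ratio of \cite{cq} therefore
improves to $1-\eps$, the dependence on $m$ disappears, and the exponent of
$1/\eps$ drops from $4$ to $1$. That exponent is optimal. Throughout the range of
Theorem~\ref{thm:lower}, the bounds differ by a factor of
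$O(\log^2(1/\eps)\log(\eps^{-1}\log n))$; note that
$(\kappa-1)^2/(\kappa\eps^2)=O(1)$ when $1-1/\kappa<40\eps$. For $\kappa\ge2$
they agree up to a constant, at $\Theta(\kappa\log n/\eps^2)$. The passage from
$1/\eps$ to $1/\eps^2$ starts when $\kappa-1$ is about $\sqrt\eps$.

\begin{remark}
Theorem~\ref{thm:upper} bounds adaptivity, and we make no claim about PRAM depth.
Between rounds the algorithm solves a linear program or computes an entropy
projection onto $P$. These steps use no queries, and we take them to be exact.
Theorem~\ref{thm:lower} concerns the ratio $1-\eps$ for concave functions. It
does not give a new bound for the ratio $1-1/e-\eps$ on multilinear extensions.
\end{remark}

\begin{remark}
Several earlier results are close to ours. For submodular set functions,
$\Omega(\log n/\log\log n)$ rounds are needed for a constant ratio \cite{bs}. For
the ratio $1-1/e-\eps$, Li, Liu and Vondr\'ak \cite{llv} prove a bound of
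$\Omega(1/\eps)$ when $\eps\gtrsim1/\log n$, and of
$\Omega(\eps^{-1/3}\log^{2/3}n)$ for smaller $\eps$, down to an inverse
polynomial. Parallel lower bounds for convex functions that are Lipschitz or
smooth in an $\ell_p$ norm appear in \cite{nem,dg}. Klein and Young \cite{ky}
prove a bound of the same shape as our second one for Dantzig--Wolfe type
algorithms, with the width in the role of $\kappa$.

On the algorithmic side, the line of work on positive LPs begun by Luby and Nisan
\cite{ln} has recently reached depth $\tilde O(1/\eps)$. See Diakonikolas and
Kornowski \cite{dk} and the concurrent work they discuss. They also give a nearly
matching lower bound on the number of matrix-vector products for deterministic
algorithms. In their model the objective is linear and the matrix is hidden,
whereas here the matrix is known and the objective is hidden. For concave
coverage under a cardinality constraint, Fahrbach, Liaee and Zadimoghaddam
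\cite{flz} solve the relaxation with $\tilde O(n/\eps)$ sequential gradient
steps. We know of no earlier $(1-\eps)$-approximation with polylogarithmic
adaptivity for all of $\C_1$.
\end{remark}

\subsection{Technical overview}

The usual hard function for parallel concave maximization is a minimum of random
affine functions with staggered offsets \cite{nem}. Such a minimum does not have
diminishing returns, because raising one piece activates the coordinates of
another. A minimum does have diminishing returns if its slopes are totally
ordered. Our first lower bound adds up $\Theta(1/\eps)$ such minima, each linking
two consecutive blocks of coordinates. Every block hides a small core inside
nested random layers, in the manner of \cite{bs}. A link imposes a penalty if the
first core holds more mass than the second, and is otherwise independent of the
hidden sets. Chains of hidden penalties come from \cite{llv}, where they are
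quadratic and can be reduced by spreading the imbalance along the chain. Ours are
linear and telescope, so an algorithm pays the full penalty until it finds the
last core. Moreover, the layers of a block become visible only after the previous
core is found. The number of blocks and the number of layers therefore multiply.

For the second lower bound we put Nemirovski's offsets on the rows of the random
$0/1$ matrix of Klein and Young. An added linear term keeps all partial
derivatives within a factor $\kappa$ of each other.

Most of the work lies in showing that nothing is harder than these two examples.
Our algorithm is mirror ascent with an extrapolated gradient \cite{rs}, queried
at running averages \cite{cut}. Such methods need smoothness to beat $1/\eps^2$.
We get a substitute from diminishing returns. A point that differs from $a$ by at
most $\rho w$ in every coordinate lies between $a-\rho w$ and $a+\rho w$, so its
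gradient is trapped between the gradients there. If we average over a segment in
direction $w$, these bounds telescope. We take $w$ to be the current step, which
gives stability in exactly the local norm of the entropy. Letting the current
iterate set the local geometry is inspired by Sherman's area convexity
\cite{sherman}.

The entropy is weighted by an upper bound on the gradient, and a crude bound
costs another factor of $1/\eps$. We find a crude bound by a doubling argument in
the spirit of \cite{young,cq,env}. We then improve the bound and the solution
together, by adding to the objective a small multiple of the same function
evaluated at a smaller scale.

\paragraph{Organization:}
Section~\ref{sec:background} collects basic facts. Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower} and Section~\ref{sec:upper} proves
Theorem~\ref{thm:upper}; the two can be read independently.
Appendix~\ref{sec:tails} states the tail bounds that we use.

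\section{Concave functions and diminishing returns}\label{sec:background}

Throughout, $\theta=1-1/\kappa$, so that $\kappa\theta^2=(\kappa-1)^2/\kappa$.
We write $\opt=\max_PF$ and $x(S)=\sum_{j\in S}x_j$. The operations $x\wedge y$
(minimum) and $|x|$ act coordinatewise. The polytope $P$ is down-closed, and it
contains $\ones/n$ because the entries of $A$ are at most $1$.

For $G\in\C_\kappa$, denote the tangent at $y$ and its error by
\[
  \tau_{G,y}(x)=G(y)+\ip{G'(y)}{x-y},\qquad D(x;y)=\tau_{G,y}(x)-G(x)\ge0 .
\]
Concavity and $G(0)\ge0$ give, for $\alpha\in[0,1]$,
\begin{equation}\label{eq:basic}
  \ip{G'(y)}{y}\le G(y),\qquad
  \tau_{G,y}(x)\ge\ip{G'(y)}{x},\qquad
  G(\alpha x)\ge\alpha G(x).
\end{equation}
The class $\C_\kappa$ is closed under nonnegative linear combinations. It is also
closed under substitutions $x\mapsto b+\alpha x$, with $\alpha\ge0$, that map the
cube into itself.

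\paragraph{A differentiable minimum:}
Given $\delta>0$, define $\smin(v_1,\dots,v_q)=\E\min_i(v_i+\xi_i)$, where the
$\xi_i$ are independent and uniform on $[0,\delta]$.

\begin{lemma}\label{lem:smin}
Let $p_1,\dots,p_q$ be affine functions on $\R^n$ and let
$f=\smin(p_1,\dots,p_q)$.
\begin{enumerate}
\item The function $f$ is concave and continuously differentiable, and $f'(x)$ is
  a convex combination of the slopes $p_i'$. Also
  $\min_ip_i\le f\le\min_ip_i+\delta$.
\item The value $f(x)$ is unchanged if we delete pieces that each exceed some
  retained piece by at least $\delta$ at $x$.
\item If $p_1'\ge p_2'\ge\dots\ge p_q'$, then $f'(y)\le f'(x)$ for all $x\le y$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each $x$ the minimizing index is almost surely unique. So $f$ is
differentiable, and its gradient is the expected slope of the minimizer. A
differentiable concave function has a continuous gradient. The rest of (1), and
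(2), hold for every outcome of $\xi$. For (3), fix $\xi$ with unique minimizers
$i$ at $x$ and $j\ne i$ at $y$. Then $p_j-p_i$ strictly decreases from $x$ to
$y$, which rules out $p_j'\ge p_i'$. Hence $p_j'\le p_i'$, and we take
expectations.
\end{proof}

\section{Lower bounds with a cardinality constraint}\label{sec:lower}

In this section $n$, $\eps$ and $\kappa$ are as in Theorem~\ref{thm:lower}. Both
constructions have a sequence of random secrets, of which each round reveals one.
We first isolate this standard argument, which follows \cite{nem}.

\begin{lemma}\label{lem:hide}
Let $F$ be determined by finitely valued random variables
$\sigma_1,\dots,\sigma_K$, where $K\le n$. Suppose these variables also
determine, for each $i$, a relatively open subset of the cube whose points we
call \emph{typical for $i$}. Assume the following.
\begin{enumerate}
\item For each $t$ there is a differentiable function $F_t$, determined by
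  $\sigma_1,\dots,\sigma_t$, that equals $F$ at all points that are typical for
  every $i\ge t$.
\item Conditional on any values of $\sigma_1,\dots,\sigma_{i-1}$, each fixed
  point of the cube is typical for $i$ with probability at least
  $1-2^{-n^{1/6}}$.
\end{enumerate}
Then an algorithm with fewer than $K$ rounds of $2^{n^{1/10}}$ queries outputs a
point typical for $K$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix the coins of the algorithm, and simulate it by answering round $t$ from
$F_t$. The simulated queries of round $t$ depend only on
$\sigma_1,\dots,\sigma_{t-1}$, and the simulated output only on
$\sigma_1,\dots,\sigma_{K-1}$. By (2) and a union bound, except with probability
$K^22^{n^{1/10}-n^{1/6}}$, the queries of each round $t$ are typical for all
$i\ge t$ and the output is typical for $K$. In that event $F$ and $F_t$ agree
near each query of round $t$. By induction on $t$, the simulation is then the
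true run.
\end{proof}

\subsection{Diminishing returns}\label{sec:chain}

Set
\[
  r=\Big\lfloor\frac1{16\eps}\Big\rfloor,\quad
  \ell=\Big\lfloor\frac{\ln n}{4\ln(144r\ln n)}\Big\rfloor,\quad
  \delta=\frac1{8r\ell},\quad q=\frac{18}\delta,\quad
  k_0=\lceil\sqrt n\,\rceil,\quad k=rk_0 .
\]
For large $n$ we have $\ell\ge1$ and $q^\ell\le n^{1/4}$. Hence $[n]$ contains
disjoint blocks $S_1^0,\dots,S_r^0$, each of size $k_0q^\ell$. The objective will
ignore all other coordinates. In each block choose a chain
$S_i^0\supset S_i^1\supset\dots\supset S_i^\ell$ with $|S_i^d|=k_0q^{\ell-d}$.
The chain in the first block is fixed. For $i\ge2$ and $d\ge1$, the set $S_i^d$
is a uniformly random subset of $S_i^{d-1}$ of the stated size. These
$K=(r-1)\ell$ sets are the secrets, ordered lexicographically by $(i,d)$.

Write $y_i^d=x(S_i^d)/k_0$. For $1\le i<r$ and $1\le d\le\ell$, let
\begin{align*}
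  M_i&=y_i^0+y_{i+1}^0,\\
  p_{i,d}&=2+M_i-y_i^\ell+y_{i+1}^d+2d\delta,\\
  f_i&=\smin(2M_i,\ p_{i,1},\ \dots,\ p_{i,\ell},\ 4).
\end{align*}
The constraint is $\ip{\ones}{x}\le k$, and the objective is
\[
  F=y_1^0+y_1^\ell+\sum_{i=1}^{r-1}f_i+y_r^0 .
\]

\begin{lemma}
$F\in\C_1$.
\end{lemma}

\begin{proof}
Measure slopes in units of $1/k_0$. The piece $2M_i$ has slope $2$ on blocks $i$
and $i+1$. On block $i$, the piece $p_{i,d}$ has slope $0$ inside $S_i^\ell$ and
$1$ outside. On block $i+1$ it has slope $2$ inside $S_{i+1}^d$ and $1$ outside.
The last piece is constant. The slopes are thus nonnegative and decrease in the
order listed, and every piece is nonnegative at $0$. Lemma~\ref{lem:smin} gives
$f_i\in\C_1$. The other terms of $F$ are linear with nonnegative coefficients.
\end{proof}

Call $x$ typical for $(i,d)$ if $y_i^d<\frac\delta3\max\{1,y_i^0\}$. The next
lemma is the reason that the blocks cannot be searched simultaneously.

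\begin{lemma}
The hypotheses of Lemma~\ref{lem:hide} hold.
\end{lemma}

\begin{proof}
Given the earlier secrets, $y_i^d$ has mean at most $y_i^0/q=\delta y_i^0/18$.
The threshold is at least six times this mean. By Lemma~\ref{lem:tails}(2), a
fixed point fails to be typical with probability at most
$2^{-\delta k_0/3}\le2^{-n^{1/6}}$.

Obtain $F_{(i,d)}$ from $F$ by deleting the pieces $p_{i-1,e}$ with $e>d$ and all
pieces $p_{j,e}$ with $j\ge i$. What remains depends only on the secrets up to
$(i,d)$. Let $x$ be typical for $(i,d)$ and all later secrets. We check that
Lemma~\ref{lem:smin}(2) allows these deletions.

First take $p_{i-1,e}$ with $e>d$. If $y_i^0\le3$, then $y_i^d<\delta$ and so
$p_{i-1,e}\ge p_{i-1,d}+\delta$. If $y_i^0>3$, then
$p_{i-1,e}\ge2+y_i^0\ge4+\delta$.

Now take $p_{j,e}$ with $j\ge i$, and note that $x$ is typical for $(j,\ell)$. If
$y_j^0\le3$, then $y_j^\ell<\delta$ and so
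\[
  p_{j,e}\ge2+M_j+\delta\ge\min\{2M_j,4\}+\delta .
\]
If $y_j^0>3$, then $y_j^0-y_j^\ell\ge(1-\delta/3)y_j^0\ge2$ and so
$p_{j,e}\ge4+\delta$.
\end{proof}

\begin{lemma}
A feasible point that is typical for $(r,\ell)$ has value less than
$(1-\eps)\opt$.
\end{lemma}

\begin{proof}
The indicator of $\bigcup_iS_i^\ell$ is feasible and has every $y_i^d$ equal to
$1$. Hence $\opt\ge2+4(r-1)+1=4r-1$, and $(1-\eps)\opt\ge4r-5/4$. For a point $x$
as in the statement,
\begin{align*}
  F(x)&\by{a}{\le}y_1^0+y_1^\ell
     +\sum_{i=1}^{r-1}\big(2+M_i-y_i^\ell+y_{i+1}^\ell+3\ell\delta\big)+y_r^0\\
  &\by{b}{\le}2(r-1)+2\sum_{i=1}^ry_i^0+y_r^\ell+3r\ell\delta
  \by{c}{\le}4r-2+\frac{r\delta}3+\frac38<4r-\frac32 .
\end{align*}
Here (a) uses $f_i\le p_{i,\ell}+\delta$, (b) telescopes, and (c) uses
$\sum_iy_i^0\le r$ and typicality.
\end{proof}

By Lemma~\ref{lem:hide}, an algorithm with fewer than $(r-1)\ell$ rounds succeeds
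on this random instance with probability $o(1)$. Since
$\C_1\subseteq\C_\kappa$, the first bound of Theorem~\ref{thm:lower} follows.

\subsection{Approximately diminishing returns}\label{sec:matrix}

Assume that $\theta\ge40\eps$, and set
\[
  p=\frac1{2\kappa},\quad \gamma=\frac{20\eps}\theta\le\frac12,\quad
  r=\Big\lfloor\frac{\ln n}{45\gamma^2p}\Big\rfloor,\quad
  \delta=\frac\eps{5r},\quad k=\lfloor n^{3/4}\rfloor .
\]
Then $r=\Theta(\kappa\theta^2\log n/\eps^2)$ and $r\le\kappa\ln n/\eps^2$. The
secrets are vectors $a_1,\dots,a_r\in\{0,1\}^n$ whose entries are independent
with mean $p$. Let $M(x)=\ip{\ones}{x}/k$ and $\lambda_i(x)=\ip{a_i}{x}/(pk)$.
The constraint is $M(x)\le1$, and the objective is
\[
  F=M+\frac\theta2\,
  \smin(\lambda_1+3\delta,\ \lambda_2+6\delta,\ \dots,\ \lambda_r+3r\delta).
\]
Since $\theta/(2p)=\kappa-1$, every partial derivative of $F$ lies in
$[1/k,\kappa/k]$. So $F\in\C_\kappa$. Call $x$ typical for $i$ if
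$|\lambda_i(x)-M(x)|<\delta$.

\begin{lemma}\label{lem:matrix-hide}
The hypotheses of Lemma~\ref{lem:hide} hold with $K=r$. A feasible point that is
typical for $r$ has value at most $1+\theta/2+\eps$.
\end{lemma}

\begin{proof}
Let $F_t$ retain the first $t$ pieces. At a point typical for all $i\ge t$, each
later piece exceeds piece $t$ by at least $\delta$, so $F=F_t$ there. By
Lemma~\ref{lem:tails}(1), a fixed point fails to be typical for $i$ with
probability at most $2\exp(-2\delta^2p^2k^2/n)$. We have
\[
  \delta p\ge\frac{\eps^3}{10\kappa^2\ln n}\ge\frac{n^{-3/20}}{10\ln n},
\]
so this probability is $\exp(-\Omega(n^{1/5}/\ln^2n))\le2^{-n^{1/6}}$. At a
feasible point typical for $r$, the smoothed minimum is at most
$\lambda_r+(3r+1)\delta\le1+5r\delta=1+\eps$.
\end{proof}

The optimum does better by choosing coordinates that occur in unusually many of
the $a_i$.

\begin{lemma}
With probability $1-o(1)$, we have $\opt\ge1+\theta/2+5\eps$.
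\end{lemma}

\begin{proof}
Call $j$ heavy if $\sum_ia_{ij}\ge(1+\gamma)rp$. For large $n$ we have
$3\le\gamma^2pr\le(\ln n)/45$. By Lemma~\ref{lem:tails}(3), the coordinates are
heavy independently with probability at least $n^{-1/5}$. So with probability
$1-o(1)$ at least $k$ are heavy. Condition on all the sums $\sum_ia_{ij}$, and
let $x$ be the indicator of the first $k$ heavy coordinates. For each $i$, the
entries $a_{ij}$ in these coordinates are independent. By symmetry among the
rows, each has mean at least $(1+\gamma)p$. By Lemma~\ref{lem:tails}(1),
$\lambda_i(x)\ge1+\gamma/2$ for all $i$, except with probability
$2r\exp(-\gamma^2p^2k/2)=o(1)$. In that case
$F(x)\ge1+\frac\theta2(1+\frac\gamma2)=1+\theta/2+5\eps$.
\end{proof}

Since $(1-\eps)(1+\theta/2+5\eps)>1+\theta/2+\eps$, an algorithm with fewer than
$r$ rounds succeeds with probability $o(1)$. This completes the proof of
Theorem~\ref{thm:lower}. In both constructions $F(0)$ is independent of the
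secrets, and subtracting it only widens the relative gap. The theorem therefore
holds for normalized functions as well.

\begin{remark}
The remark in \cite{cq} also states that concavity along nonnegative directions
suffices for their $(1-1/e-\eps)$-approximation. Their iteration count uses in
addition that the gradient decreases, and some such hypothesis is necessary. To
see this, repeat the construction with $r=\lfloor n^{1/20}\rfloor$, $p=1/(20r)$,
$\delta=1/(5r)$ and $k=\lceil n/10\rceil$, and let $F$ be the smoothed minimum
alone. This is essentially Nemirovski's example. With probability $1-o(1)$, the
union of the supports of the $a_i$ is feasible and has value at least $9$. The
proof of Lemma~\ref{lem:matrix-hide} shows that, with probability $1-o(1)$, an
algorithm with fewer than $r$ rounds obtains at most $2$.
\end{remark}

\section{A nearly matching algorithm for packing constraints}\label{sec:upper}

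The algorithm \texttt{parallel-concave} and its subroutine
\texttt{segment-ascent} are given in Figure~\ref{fig:alg}. We assume that
$\eps\le1/42$ and prove a ratio of $1-21\eps$; rescaling $\eps$ then gives
Theorem~\ref{thm:upper}. Let $L=\ln(n/\eps)$. We compare against the point
\[
  u=(1-\eps)x^*+\frac\eps n\ones\in P,
\]
where $x^*$ is optimal. By \eqref{eq:basic}, $F(u)\ge(1-\eps)\opt$.

In the subroutine, $\E$ is the average over
$s\in\{0,\frac1N,\dots,\frac{N-1}N\}$, and $V$ is the weighted relative entropy
\[
  V(z,z')=\sum_jH_j\Big(z_j\ln\frac{z_j}{z'_j}-z_j+z'_j\Big).
\]
The subroutine is only called with $G'\le H$. A coordinate with $H_j=0$ does not
affect $G$, so the subroutine fixes it to $0$ and ignores it. We may therefore
assume that $H>0$.

\begin{figure}[t]
\begin{framed}
\small
\noindent\underline{\texttt{parallel-concave}$(F,P,\kappa,\eps)$}
\begin{enumerate}
\item $b_0\gets\frac\eps n\ones$,\quad $c_0\gets F'(b_0)$,\quad
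  $J\gets2\lceil\log_2(2n)\rceil$
\item for $t=0,\dots,J-1$
  \begin{enumerate}
  \item $v_t\gets\argmax\{\ip{c_t}{v}:v\in\frac\eps JP,\ v\le b_t\}$
  \item $b_{t+1}\gets b_t+v_t$,\quad $c_{t+1}\gets c_t\wedge F'(b_{t+1})$
  \end{enumerate}
\item define $\hat F(x)=F(b_J+(1-2\eps)x)$;\quad $x_0\gets0$,\quad
  $h_0\gets c_J$,\quad $I\gets\lceil\log_2(1/\eps)\rceil$
\item for $i=1,\dots,I$
  \begin{enumerate}
  \item define $G(z)=\hat F\big((x_{i-1}+z)/2\big)+\eps\hat F(z/8)$;\quad
    $\beta_i\gets\eps(3/2)^{I-i}$
  \item $(\bar z,Y)\gets\texttt{segment-ascent}
    (G,\ h_{i-1}/2+\eps h_0/8,\ \beta_i)$
  \item $x_i\gets(x_{i-1}+\bar z)/2$
  \item $h_i\gets$ the average of $\hat F'(y/8)$ over those $y\in Y$ with
    $y\le2\bar z$
  \end{enumerate}
\item return $b_J+(1-2\eps)x_I$
\end{enumerate}
\noindent\underline{\texttt{segment-ascent}$(G,h,\beta)$}
\begin{enumerate}
\item $H\gets\kappa h$,\quad $z_0\gets\frac\eps n\ones$,\quad
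  $N\gets$ the least power of two that is at least $100/\beta$
\item $\Lambda\gets24\log_2N+5\theta^2N$,\quad
  $T\gets\lceil16\kappa(20\Lambda L+7)/\eps\rceil$
\item for $t=0,\dots,T$
  \begin{enumerate}
  \item for all $s$ in parallel:\quad
    $y_t(s)\gets(z_0+\dots+z_{t-1}+sz_t)/(t+1)$,\quad $g_t(s)\gets G'(y_t(s))$
  \item $\hat g_{t+1}\gets\E\big[g_t+(2-s)(g_t-g_{t-1})\big]$, where
    $g_{-1}=g_0$
  \item $z_{t+1}\gets\argmax_{z\in P}
    \big(\ip{\hat g_{t+1}}{z}-20\Lambda V(z,z_t)\big)$
  \end{enumerate}
\item return $\bar z=(z_0+\dots+z_T)/(T+1)$ and the multiset $Y$ of all $y_t(s)$
  with $1\le t\le T$
\end{enumerate}
\end{framed}
\caption{Maximizing $F\in\C_\kappa$ over a packing polytope.}\label{fig:alg}
\end{figure}

The analysis has five parts. Section~\ref{sec:first} treats the first loop, which
finds an initial bound on the gradient. Section~\ref{sec:stable} proves the
inequality that replaces smoothness, and Section~\ref{sec:inner} applies it to
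the subroutine. Section~\ref{sec:ratio} derives the approximation ratio, and
Section~\ref{sec:count} counts the rounds.

\subsection{An initial bound on the gradient}\label{sec:first}

In each step of the first loop, a coordinate either doubles or has its gradient
charged to the progress of that step. Doubling can happen in only half of the
steps.

\begin{lemma}\label{lem:first}
We have $b_J\in2\eps P$ and $\ip{c_J}{u}\le4\opt/\eps$. Moreover,
$F'(y)\le\kappa c_J$ for all $y\ge b_J$.
\end{lemma}

\begin{proof}
The first claim holds because $b_0\in\eps P$ and $v_t\in\frac\eps JP$. The last
holds because $c_J$ is a coordinatewise minimum of gradients at points below
$b_J$.

Concavity gives $\sum_t\ip{c_{t+1}}{v_t}\le F(b_J)-F(b_0)$. Next,
\[
  \sum_t\ip{c_t-c_{t+1}}{v_t}
  \by{a}{\le}\sum_t\ip{c_t-c_{t+1}}{b_t}
  \by{b}{\le}\ip{c_0}{b_0}+\sum_t\ip{c_{t+1}}{v_t}
  \by{c}{\le}F(b_J),
\]
where (a) uses $v_t\le b_t$, (b) is summation by parts, and (c) uses
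\eqref{eq:basic}. Adding the two bounds, $\sum_t\ip{c_t}{v_t}\le2\opt$.

Let $u_t$ agree with $u$ on the coordinates where $v_t<b_t$ and vanish elsewhere.
For small $\omega>0$, the point $(1-\omega)v_t+\omega\frac\eps Ju_t$ is feasible
in step 2(a). Hence $\frac\eps J\ip{c_t}{u_t}\le\ip{c_t}{v_t}$. A coordinate of
$b$ starts at $\eps/n$ and ends at most at $2\eps$, so it doubles at most $J/2$
times. Thus $\sum_tu_t\ge\frac J2u$. Since $c_t\ge c_J$, we obtain
$\frac\eps2\ip{c_J}{u}\le2\opt$.
\end{proof}

\subsection{Stability along a segment}\label{sec:stable}

For a smooth concave function, the tangent error between two points controls the
difference of their gradients. The next lemma says that in $\C_\kappa$ this
remains true on average, as one of the points moves along an increasing segment.

\begin{lemma}\label{lem:stable}
Let $G\in\C_\kappa$ satisfy $G'\le H$, and let $N$ and $\Lambda$ be as in
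Figure~\ref{fig:alg}. Let $a(s)=a(0)+sw$, $s\in[0,1]$, be a segment in the cube
with $w>0$. Let $b(s)$ be arbitrary points of the cube. Put
\[
  \Delta(s)=G'(a(s))-G'(b(s)),\quad
  \Gamma=\E\big[G'(a(s))+G'(b(s))\big],\quad
  B=\E\,D(a(s);b(s)).
\]
Then every $v\in\R^n$ satisfies
\[
  \E\,|\ip{\Delta(s)}{v}|
  \le\frac B3+\Lambda\sum_j\frac{H_jv_j^2}{w_j}+\frac2N\ip{\Gamma}{w}.
\]
\end{lemma}

\begin{proof}
We first show that if $\rho$ is a positive multiple of $1/N$ and
$|v|\le\rho w$, then
\begin{equation}\label{eq:onescale}
  \E\,|\ip{\Delta(s)}{v}|\le B+4\rho\ip{H}{|v|}+3\theta\ip{\Gamma}{|v|}.
\end{equation}
If $\kappa>2$, then $3\theta>1$ and this follows from $\E|\Delta|\le\Gamma$. So
let $\kappa\le2$, and write $g(s)=G'(a(s))$. Call a grid point $s$ interior if
$s-\rho$ and $s+\rho$ are both grid points. The other grid points form at most a
$2\rho$ fraction. Since $|\Delta|\le H$, they contribute at most
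$2\rho\ip{H}{|v|}$.

Fix an interior $s$. Write $a=a(s)$ and $b=b(s)$, and let $v'$ be $v$ or $-v$.
Both $a$ and $a+v'$ lie between $a(s-\rho)$ and $a(s+\rho)$. We have
\begin{align*}
  \ip{\Delta(s)}{v'}
  &\by{a}{=}D(a;b)+D(a+v';a)-D(a+v';b)\\
  &\by{b}{\le}D(a;b)+\ip{G'(a)-G'(a+v')}{v'}\\
  &\by{c}{\le}D(a;b)+\ip{\kappa g(s-\rho)-g(s+\rho)/\kappa}{|v|}.
\end{align*}
Here (a) expands the definition of $D$ and (b) is concavity. Step (c) holds
because both gradients lie between $g(s+\rho)/\kappa$ and $\kappa g(s-\rho)$. As
$\kappa-1\le2\theta$,
\[
  \kappa g(s-\rho)-g(s+\rho)/\kappa
  \le\big(g(s-\rho)-g(s+\rho)\big)+2\theta g(s-\rho)+\theta g(s+\rho).
\]
Sum over the interior $s$ and divide by $N$. In the first term, all but at most
$2\rho N$ of the positive summands cancel, leaving at most $2\rho H$. The other
two terms give at most $3\theta\Gamma$. This proves \eqref{eq:onescale}.

Now let $v$ be arbitrary. Put $\nu=\log_2N$ and $\rho_j=3\nu|v_j|/w_j$. For
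$1\le i\le\nu$, let $v^{(i)}$ be the restriction of $v$ to the coordinates with
$2^{i-1}/N<\rho_j\le2^i/N$. Apply \eqref{eq:onescale} to $3\nu v^{(i)}$ with
$\rho=2^i/N$, and divide by $3\nu$:
\[
  \E\,|\ip{\Delta(s)}{v^{(i)}}|
  \le\frac B{3\nu}+\sum_j\big(8\rho_jH_j+3\theta\Gamma_j\big)|v^{(i)}_j| .
\]
A coordinate with $\rho_j>1$ contributes at most $H_j|v_j|\le\rho_jH_j|v_j|$. A
coordinate with $\rho_j\le1/N$ contributes at most $\Gamma_jw_j/N$. Altogether,
\[
  \E\,|\ip{\Delta(s)}{v}|
  \le\frac B3+24\nu\sum_j\frac{H_jv_j^2}{w_j}
  +3\theta\ip{\Gamma}{|v|}+\frac1N\ip{\Gamma}{w}.
\]
Finally, the AM--GM inequality and $\Gamma\le2H$ give
$3\theta\Gamma_j|v_j|\le\Gamma_jw_j/N+5\theta^2NH_jv_j^2/w_j$.
\end{proof}

\subsection{The subroutine}\label{sec:inner}

The subroutine competes with the average of its own tangents, which is stronger
than competing with $G$. The outer loop uses this to obtain its next bound on the
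gradient.

\begin{lemma}\label{lem:inner}
Let $G\in\C_\kappa$ satisfy $G'\le\kappa h$, and let $\eps\le\beta\le1$. Then
$\bar z\in P$, all points of $Y$ are in $P$, and at least half of them satisfy
$y\le2\bar z$. Moreover,
\[
  \frac1{|Y|}\sum_{y\in Y}\tau_{G,y}(u)
  \le(1+\beta)G(\bar z)+\frac\eps{16}\ip{h}{u}.
\]
\end{lemma}

\begin{proof}
Feasibility holds because $P$ is convex and down-closed. For $t\ge T/2$ we have
$y_t(s)\le\frac{T+1}{t+1}\bar z\le2\bar z$. For the inequality, write
\begin{gather*}
  d_t=z_t-z_{t-1},\qquad \|d\|_t^2=\sum_j\frac{H_jd_j^2}{z_{t,j}},\qquad
  \bar g_t=\E\,g_t,\qquad q_t=\E\,(1-s)g_t,\\
  \tau_t=\E\,\tau_{G,y_t(s)},\qquad \Phi_t=(t+1)\,\E\,G(y_t(s)),\qquad
  B_t=t\,\E\,D(y_{t-1}(s);y_t(s)).
\end{gather*}
All sums over $t$ run from $1$ to $T$.

\emph{The projection step.}
Each $z_t$ is positive, since the entropy has infinite slope at $0$. Also
$\hat g_t\le3H$. If some coordinate of $z_t$ exceeded that of
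$e^{3/(20\Lambda)}z_{t-1}$, then lowering it would keep $z_t$ in $P$ and improve
the objective of step 3(c). So $z_t\le2z_{t-1}$. It follows that
$\|d\|_{t-1}^2\le2\|d\|_t^2$ and, by Taylor's theorem,
$V(z_t,z_{t-1})\ge\frac14\|d_t\|_{t-1}^2$. First-order optimality of $z_t$ gives
\[
  \ip{\hat g_t}{u-z_t}
  \le20\Lambda\big(V(u,z_{t-1})-V(u,z_t)-V(z_t,z_{t-1})\big).
\]
Since $z_0\le u\le\ones$, we have $V(u,z_0)\le L\ip{H}{u}$. Summing,
\begin{equation}\label{eq:mirror}
  \sum_t\ip{\hat g_t}{u-z_t}
  \le20\Lambda L\ip{H}{u}-20\Lambda V(u,z_T)-5\Lambda\sum_t\|d_t\|_{t-1}^2 .
\end{equation}

\emph{An identity for the tangents.}
We have $(t+1)y_t(s)-ty_{t-1}(s)=z_t-(1-s)d_t$. Apply the affine function
$\tau_{G,y_t(s)}$ to both sides and average. This gives
$\Phi_t-\Phi_{t-1}-B_t=\tau_t(z_t)-\ip{q_t}{d_t}$, and therefore
\[
  \tau_t(u)=\Phi_t-\Phi_{t-1}-B_t+\ip{\bar g_t}{u-z_t}+\ip{q_t}{d_t}.
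\]
For $t\ge0$ let $\psi_t=\bar g_t-\bar g_{t-1}-q_{t-1}$ and
$\Psi_t=\ip{\psi_t}{u-z_t}$. Step 3(b) is chosen so that
$\hat g_t=\bar g_t-\psi_t+\psi_{t-1}$. Substituting,
\begin{equation}\label{eq:identity}
  \tau_t(u)=(\Phi_t-\Phi_{t-1})+(\Psi_t-\Psi_{t-1})
  +\ip{\hat g_t}{u-z_t}+e_t-B_t,
\end{equation}
where
\[
  e_t=\ip{q_t+\psi_{t-1}}{d_t}
  =\E\,\ip{(1-s)(g_t-g_{t-1})+(2-s)(g_{t-1}-g_{t-2})}{d_t}.
\]

\emph{The error terms.}
For $t\ge1$ and any vector $d$, apply Lemma~\ref{lem:stable} with $a=y_{t-1}$,
$b=y_t$, $w=z_{t-1}/t$ and $v=d/t$. After multiplying by $t$,
\[
  \E\,|\ip{g_t-g_{t-1}}{d}|
  \le\frac{B_t}3+\Lambda\|d\|_{t-1}^2
  +\frac2N\ip{\bar g_t+\bar g_{t-1}}{z_{t-1}}.
\]
In $\sum_te_t$, the difference $g_t-g_{t-1}$ meets $d_t$ with weight at most $1$
and, if $t<T$, meets $d_{t+1}$ with weight at most $2$. The difference
$g_0-g_{-1}$ is zero. Using $\|d_{t+1}\|_{t-1}^2\le2\|d_{t+1}\|_t^2$,
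\begin{equation}\label{eq:errors}
  \sum_t(e_t-B_t)\le5\Lambda\sum_t\|d_t\|_{t-1}^2
  +\frac6N\sum_t\ip{\bar g_t+\bar g_{t-1}}{z_{t-1}}.
\end{equation}

To bound the last sum, let $X_t=z_0+\dots+z_t$ and $W_t=(t+1)G(X_t/(t+1))$, with
$X_{-1}=0$ and $W_{-1}=0$. Monotonicity and \eqref{eq:basic} show that $W_t$ is
nondecreasing in $t$. Furthermore,
\[
  \ip{g_t(s)}{z_{t-1}}
  \by{a}{\le}(t+1)\Big(G(y_t(s))-G\Big(\frac{X_{t-2}}{t+1}\Big)\Big)
  \by{b}{\le}W_t-W_{t-2}.
\]
Here (a) uses concavity and $(t+1)y_t(s)-X_{t-2}\ge z_{t-1}$, and (b) uses
monotonicity and \eqref{eq:basic}. So $\sum_t\ip{\bar g_t}{z_{t-1}}\le2W_T$. We
also have $\ip{\bar g_t}{z_t}\le2\ip{\bar g_t}{z_{t-1}}$ for $t\ge1$, and
$\ip{\bar g_0}{z_0}\le\ip{H}{u}$. The last sum in \eqref{eq:errors} is therefore
at most $6W_T+\ip{H}{u}$.

\emph{The boundary terms.}
We have $\Phi_T-\Phi_0\le W_T$. Since $-2H\le\psi_T\le H$ and $\psi_0=-q_0$,
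\[
  \Psi_T-\Psi_0\le2\ip{H}{u}+2\ip{H}{z_T}\le6\ip{H}{u}+4V(u,z_T).
\]
The second step uses
$0\le V(u,z_T/2)\le V(u,z_T)+\ip{H}{u}-\frac12\ip{H}{z_T}$.

Now sum \eqref{eq:identity} and insert \eqref{eq:mirror} and \eqref{eq:errors}.
The terms in $\|d_t\|_{t-1}^2$ cancel, and $V(u,z_T)$ has a negative coefficient.
What remains is
\[
  \sum_t\tau_t(u)
  \le\Big(1+\frac{36}N\Big)(T+1)G(\bar z)+(20\Lambda L+7)\,\kappa\ip{h}{u}.
\]
Divide by $T$. Both $N$ and $T$ are at least $100/\beta$, so the coefficient of
$G(\bar z)$ is at most $1+\beta$. By the choice of $T$, the coefficient of
$\ip{h}{u}$ is at most $\eps/16$.
\end{proof}

\subsection{Approximation ratio}\label{sec:ratio}

By Lemma~\ref{lem:first}, the map $x\mapsto b_J+(1-2\eps)x$ sends $P$ into $P$
and the cube into the cube. Hence $\hat F\in\C_\kappa$, and $\hat F\le\opt$ on
$P$. The same lemma gives $\hat F'\le\kappa h_0$ everywhere. By
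\eqref{eq:basic}, $\hat F(u)\ge(1-3\eps)\opt$. We first check that the calls to
the subroutine are legitimate.

\begin{lemma}
For each $i$ we have $x_i\in P$, and $\hat F'(y)\le\kappa h_i$ for all
$y\ge x_i/2$. Every call to \texttt{segment-ascent} meets the hypotheses of
Lemma~\ref{lem:inner}.
\end{lemma}

\begin{proof}
The first statement holds for $i=0$. Suppose that it holds for $i-1$. Then the
function $G$ of iteration $i$ lies in $\C_\kappa$ and has
$G'\le\kappa(h_{i-1}/2+\eps h_0/8)$. Also $\eps\le\beta_i\le\eps2^{I-1}\le1$. So
Lemma~\ref{lem:inner} applies, and $x_i\in P$. The vector $h_i$ is an average of
gradients of $\hat F$ at points below $\bar z/4\le x_i/2$. The bound for $i$ thus
follows from $\hat F\in\C_\kappa$.
\end{proof}

A single potential tracks both the optimality gap and the quality of the gradient
bound:
\[
  \Pi_i=\hat F(u)-\hat F(x_i)+\frac\eps{16}\ip{h_i}{u}.
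\]

\begin{lemma}\label{lem:halve}
$\Pi_i\le\frac12\Pi_{i-1}+4\beta_i\opt$.
\end{lemma}

\begin{proof}
A tangent of $G$ is the sum of the tangents of its two terms. Evaluate them at
$u$. By concavity, the first is at least
$\hat F((x_{i-1}+u)/2)\ge\frac12(\hat F(x_{i-1})+\hat F(u))$. By
\eqref{eq:basic}, the second, taken at $y$, is at least
$\frac\eps8\ip{\hat F'(y/8)}{u}\ge0$. At least half of $Y$ enters the average
$h_i$. So Lemma~\ref{lem:inner} gives
\begin{multline*}
  \frac{\hat F(x_{i-1})+\hat F(u)}2+\frac\eps{16}\ip{h_i}{u}\\
  \le(1+\beta_i)\big(\hat F(x_i)+\eps\opt\big)
  +\frac\eps{32}\ip{h_{i-1}}{u}+\frac{\eps^2}{128}\ip{h_0}{u}.
\end{multline*}
Rearranging and using $\ip{h_0}{u}\le4\opt/\eps$, we get
$\Pi_i\le\frac12\Pi_{i-1}+(\beta_i+2\eps+\eps/32)\opt$. The claim follows since
$\eps\le\beta_i$.
\end{proof}

\begin{lemma}
The output of \texttt{parallel-concave} is in $P$ and has value at least
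$(1-21\eps)\opt$.
\end{lemma}

\begin{proof}
Feasibility follows from $x_I\in P$. By Lemma~\ref{lem:first},
$\Pi_0\le2\opt$. Iterating Lemma~\ref{lem:halve},
\[
  \Pi_I\le2^{1-I}\opt+4\eps\opt\sum_{j\ge0}(3/4)^j\le18\eps\opt .
\]
The value of the output is
$\hat F(x_I)\ge\hat F(u)-\Pi_I\ge(1-21\eps)\opt$.
\end{proof}

\subsection{Iteration count and oracle calls}\label{sec:count}

\begin{lemma}
The algorithm uses
$O\big(L\log^2(1/\eps)/\eps+L\kappa\theta^2/\eps^2\big)$ rounds. Each round has
$O(1/\eps)$ queries, all in $P$.
\end{lemma}

\begin{proof}
The first loop takes $J+1=O(L)$ rounds of one query. An iteration of the
subroutine is one round with $2N=O(1/\eps)$ queries to $F'$, all at points of
$P$. The gradients that define $h_i$ are among the answers. Call $i$ has
\[
  T+1=O\Big(\frac{\kappa L}\eps
  \Big(\log\frac1\eps+\frac{\theta^2}{\beta_i}\Big)\Big)
\]
iterations. Since $I=O(\log(1/\eps))$ and $\sum_i1/\beta_i\le3/\eps$, the total
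is $O(\kappa L\log^2(1/\eps)/\eps+L\kappa\theta^2/\eps^2)$. If $\kappa\le2$, this
is the stated bound. If $\kappa>2$, then $\theta>1/2$ and the second term absorbs
the first.
\end{proof}

This completes the proof of Theorem~\ref{thm:upper}. For $\kappa=1$ we do not
know which of the remaining factors of $\log(1/\eps)$ and $\log\log n$ can be
removed.

\begin{thebibliography}{99}\small
\bibitem{bs} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a
  submodular function. In \emph{STOC}, 2018.
\bibitem{cq} C.~Chekuri and K.~Quanrud. Submodular function maximization in
  parallel via the multilinear relaxation. In \emph{SODA}, 2019.
  arXiv:1807.08678.
\bibitem{cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In
  \emph{ICML}, 2019.
\bibitem{dg} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and
  randomized convex optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.
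\bibitem{dk} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of
  packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{env} A.~Ene, H.~L. Nguyen, and A.~Vladu. Submodular maximization with
  matroid and packing constraints in parallel. In \emph{STOC}, 2019.
  arXiv:1808.09987.
\bibitem{flz} M.~Fahrbach, M.~Liaee, and M.~Zadimoghaddam. Accelerated
  relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
\bibitem{hsk} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for
  submodular maximization. In \emph{NIPS}, 2017.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
  random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{ky} P.~Klein and N.~E. Young. On the number of iterations for
  Dantzig--Wolfe optimization and packing-covering approximation algorithms.
  \emph{SIAM J. Comput.}, 44(4), 2015.
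\bibitem{llv} W.~Li, P.~Liu, and J.~Vondr\'ak. A polynomial lower bound on
  adaptive complexity of submodular maximization. In \emph{STOC}, 2020.
  arXiv:2002.09130.
\bibitem{ln} M.~Luby and N.~Nisan. A parallel approximation algorithm for
  positive linear programming. In \emph{STOC}, 1993.
\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex
  optimization. \emph{J. Complexity}, 10(4), 1994.
\bibitem{rs} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with
  predictable sequences. In \emph{NIPS}, 2013.
\bibitem{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and
  undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{young} N.~E. Young. Sequential and parallel algorithms for mixed packing
  and covering. In \emph{FOCS}, 2001.
\end{thebibliography}

\appendix
\section{Concentration bounds}\label{sec:tails}

The first two bounds below are the Hoeffding and Chernoff inequalities. The
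extension of the latter to sampling without replacement follows from
\cite{hoeffding}. The third is the reverse Chernoff bound of Klein and Young
\cite{ky}.

\begin{lemma}\label{lem:tails}
\leavevmode
\begin{enumerate}
\item If $X$ is a sum of $q$ independent variables in $[0,1]$, then
  $\Pr[|X-\E X|\ge t]\le2e^{-2t^2/q}$ for all $t>0$.
\item If $X$ is a sum of values in $[0,1]$, drawn independently or uniformly
  without replacement from a fixed list, then $\Pr[X\ge t]\le2^{-t}$ for all
  $t\ge6\,\E X$.
\item If $X$ is binomial with parameters $r$ and $p$, where
  $p,\gamma\in(0,1/2]$ and $\gamma^2pr\ge3$, then
  $\Pr[X\ge(1+\gamma)pr]\ge e^{-9\gamma^2pr}$.
\end{enumerate}
\end{lemma}

\end{document}
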